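# Sequential Designs for Multivariate Additive Models of Low Tucker Rank: Optimal Rates in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multivariate additive models whose component functions form a third-order array of low Tucker rank, with or without sparsity, when the experimenter chooses the values of the predictors. For ordinary Hölder classes, choosing design points sequentially does not improve the minimax rate. We show that it gives a polynomial improvement once the functions share a low-rank structure. We determine the minimax rate over all sequential designs, up to logarithmic factors, allowing the dimensions, the sparsity and all three ranks to diverge. For smoothness at least 1/2, the number of active predictors in the nonparametric estimation term is replaced by the rank of the predictor mode. No design fixed in advance can achieve this. The rate is attained in polynomial time, with no condition on singular values, incoherence or minimal signal strength. For bounded ranks and strong shared functions, we also find the exact rate for estimating the space that the functions span. Its effective sample size is quadratic in the number of active predictors, whereas it is at most linear for every non-adaptive design.

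**Keywords:** Active learning; Additive models; Minimax rates; Sparse models; Tucker decomposition.

## 1 Introduction

Additive regression allows nonlinear effects while retaining the convergence rate of univariate smoothing (Stone, 1985). With $p$ predictors and $q$ responses, the model is

$$y_{il}=\mu_l+\sum_{j=1}^p f_{jl}(x_{ij})+\epsilon_{il},\qquad i=1,\dots,n,\quad l=1,\dots,q, \tag{1}$$

where $\mathbf x_i=(x_{i1},\dots,x_{ip})^{\mathrm T}\in[0,1]^p$. If $s$ predictors are active and the functions have smoothness $d$, estimating them as unrelated objects gives a total squared error of order at least $sq\,n^{-2d/(2d+1)}$.

Liu, Lian and Huang (2024) proposed to borrow strength across the functions by assuming that their spline coefficients form a tensor of Tucker rank $(r_1,r_2,r_3)$. The three modes correspond to predictors, basis functions and responses. For nearly independent predictors and an optimized number of knots, their bound on the squared error is at most of order

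$$\frac{sr_1+qr_3+r_1r_2r_3}{n}+(s^2q^2)^{\frac1{2d+1}}\Big(\frac{r_2}{n}\Big)^{\frac{2d}{2d+1}}. \tag{2}$$

The purpose of such a model is to pay for a few functions instead of many. However, the second term of (2) still grows polynomially with $s$, even when all components are multiples of one function. Moreover, (2) concerns a minimizer of a nonconvex criterion, and no guarantee is given that this minimizer can be computed.

We ask how much the low-rank structure can save when the data are collected in the best possible way. The question arises whenever the predictors can be controlled, as in factorial and computer experiments. Our contributions are as follows.

- First, we determine the minimax rate over all sequential designs, up to logarithmic factors. For $d\ge1/2$, the factor $s^2q^2$ in (2) becomes $r_1q$. There is also a resolution term that does not depend on the noise level.
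- Second, we show that sequential sampling is necessary for this gain. For every design fixed in advance, whether random or deterministic, the factor is at least $sq$.
- Third, we attain the optimal rate in polynomial time with logarithmically many batches of observations. The procedure handles sparsity and growing ranks together and needs no initial estimate.
- Finally, for bounded ranks and strong shared functions, we obtain the rate for the shared function space without logarithmic loss. The effective sample size is $ns^2q$, compared with at most $nsq$ for non-adaptive designs.

We write $\|\cdot\|$ for the Euclidean, Frobenius or $L^2[0,1]$ norm, as appropriate, and $\|\cdot\|_{op}$ for the operator norm. Let $L=\log(enpq)$. The constants $c,C>0$ may change from line to line and depend only on $d$ unless stated otherwise. We write $a\lesssim b$ if $a\le Cb$, and $a\lessapprox b$ if $a\le CL^Cb$.

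Section 2 gives the setting and the main rates, and Section 3 treats sparse models. Section 4 describes the procedure. Section 5 concerns the shared function space, and Section 6 concludes. All proofs are in the Appendix.

## 2 Sequential estimation of multivariate additive models

### 2.1 Component functions as a low-rank array

Let $\mathbf F(x)=(f_{jl}(x))$ be the $p\times q$ matrix obtained by evaluating all components at the same scalar $x$. Our loss is $\|\widehat{\mathbf F}-\mathbf F\|^2=\sum_{j,l}\|\widehat f_{jl}-f_{jl}\|^2$.

We say that $\mathbf F$ has Tucker rank at most $(r_1,r_2,r_3)$ if, as $x$ ranges over $[0,1]$,

- the columns of the matrices $\mathbf F(x)$ span a space of dimension at most $r_1$;
- the matrices $\mathbf F(x)$ span a space of dimension at most $r_2$;
- their rows span a space of dimension at most $r_3$.

The second condition says equivalently that the functions $f_{jl}$ span at most $r_2$ dimensions. Every linear spline approximation of such an $\mathbf F$ has a coefficient tensor of Tucker rank at most $(r_1,r_2,r_3)$.

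Let $\lfloor d\rfloor$ be the largest integer strictly below $d$. The Hölder ball $\mathcal H^d$ consists of the functions $g$ whose derivatives of orders $0,\dots,\lfloor d\rfloor$ are bounded by one and which satisfy $|g^{(\lfloor d\rfloor)}(x)-g^{(\lfloor d\rfloor)}(x')|\le|x-x'|^{d-\lfloor d\rfloor}$. For arguments other than $d$, $\lfloor\cdot\rfloor$ is the usual integer part.

Divide $[0,1]$ into $K$ equal intervals and place $\lfloor d\rfloor+1$ equally spaced nodes inside each. Denote this grid by $\mathcal G_K$, the average over it by $\operatorname{ave}$, and piecewise polynomial interpolation by $I_K$. Rescaling and Taylor's theorem give

$$\|I_Kv\|^2\lesssim\operatorname{ave}\|v(x)\|^2,\qquad \sup_x|g(x)-I_Kg(x)|\lesssim K^{-d}\quad(g\in\mathcal H^d). \tag{3}$$

### 2.2 Sequential and non-adaptive designs

In a *sequential* design, $\mathbf x_i$ may depend on the earlier observations and on external randomization. In a *non-adaptive* design, $(\mathbf x_1,\dots,\mathbf x_n)$ is drawn before any response is seen, from an arbitrary distribution not depending on $\mathbf F$. This includes i.i.d. sampling and all deterministic designs.

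An example explains the difference. Let $q=1$ and $f_j=a_jg$ with unknown signs $a_j$. If the signs are random and the design is non-adaptive, the contributions of a perturbation of $g$ partly cancel, and its effect on the response is of order $\sqrt p$. A sequential design can first learn the signs and then move all predictors of the same sign together. The effect is then of order $p$, so the information is multiplied by $p^2$ instead of $p$.

In general the loadings are unequal, and the singular values may be arbitrarily small. Some directions may also be visible only on short, unknown intervals. The procedure of Section 4 deals with these difficulties together.

### 2.3 Relation to some previous works

The model is that of Liu et al. (2024). He et al. (2022) studied its single-response version. Raskutti et al. (2012) obtained minimax rates for sparse additive models without shared functions, and Cai et al. (2026) studied rates for shared subspaces in multitask learning.

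Castro et al. (2005) proved that sequential sampling does not improve the minimax rate over Hölder classes. They obtained improvements for functions with localized irregularities, as did Bull (2013). Our gain has a different source, and it occurs even when the functions are equally rough everywhere. Point-query algorithms are available for multi-ridge functions (Tyagi and Cevher, 2014) and sparse additive models (Tyagi et al., 2018), but they do not use linear relations among additive components.

For a fully observed Gaussian tensor, Zhang and Xia (2018) showed that efficient estimation requires a stronger signal than unrestricted estimation, assuming hardness of hypergraphic planted clique detection. Our procedure avoids that problem by concentrating its observations on a few slices.

Several of our tools are borrowed. Repeatedly sampling in proportion to squared residuals is due to Deshpande et al. (2006), and Krishnamurthy and Singh (2013) used adaptive sampling for tensor completion. In our setting the residual norms are too noisy to be estimated everywhere, so we screen at several levels of replication. We also use sketched least squares (Sarlós, 2006). The treatment of sparsity combines group screening (Watson, 1961), repeated hashing (Charikar et al., 2002) and a metric median (Hsu and Sabato, 2016). It resembles the nested measurements of Bahmani and Romberg (2016). The lower bounds use Assouad's method in sequential form, as in Arias-Castro et al. (2013), and the integration by parts behind the van Trees inequality.

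### 2.4 Asymptotic properties

We use the following assumptions, with $d>0$ and $0<\sigma\le1$.

**(A1)** Conditionally on $\mathbf x_i$, the earlier observations and the external randomization, $E\exp(\boldsymbol\eta^{\mathrm T}\boldsymbol\epsilon_i)\le\exp(\sigma^2\|\boldsymbol\eta\|^2/2)$ for all $\boldsymbol\eta\in\mathbb R^q$.

**(A2)** Each $f_{jl}$ belongs to $\mathcal H^d$ and integrates to zero.

**(A3)** $\mathbf F$ has at most $s$ nonzero rows and Tucker rank at most $(r_1,r_2,r_3)$.

Assumption (A1) allows correlated responses. Let $\mathcal F_s$ be the class defined by (A2) and (A3). Without loss of generality, $r_1\le s\le p$, $r_3\le q$, and each rank is at most the product of the other two. Define

$$df=sr_1+qr_3+r_1r_2r_3,\qquad \rho=\min(r_1,r_2),\qquad s_*=\begin{cases}r_1,&d\ge1/2,\\ r_1^{2d}s^{1-2d},&d<1/2,\end{cases}$$

and

$$\Psi_n=\frac{\sigma^2df}{n}+(s_*q)^{\frac1{2d+1}}\Big(\frac{\sigma^2r_2}{n}\Big)^{\frac{2d}{2d+1}}+sq\Big(\frac\rho n\Big)^{2d}. \tag{4}$$

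**Theorem 1** *Assume (A1)–(A3) with $s=p$, and let $n\ge CL^Cr_1(p+r_2)$. The procedure of Section 4 uses at most $n$ observations in $O(L)$ batches and runs in time polynomial in $(n,p,q)$. It satisfies*

$$\|\widehat{\mathbf F}-\mathbf F\|^2\lessapprox\Psi_n$$

*with probability at least $1-(npq)^{-2d-1}$, and also in expectation.*

**Theorem 2** *Let the errors be independent $N(0,\sigma^2\mathbf I_q)$ vectors, and let $1\le s\le p$.*

*(i) If $\rho\le n$ and $r_2^{2d+1}\le n/\sigma^2$, then every sequential design and estimator satisfy*

$$\sup_{\mathbf F\in\mathcal F_s}E\|\widehat{\mathbf F}-\mathbf F\|^2\gtrsim\Psi_n.$$

*(ii) Every non-adaptive design and estimator satisfy*

$$\sup_{\mathbf F\in\mathcal F_s}E\|\widehat{\mathbf F}-\mathbf F\|^2\gtrsim(sq)^{\frac1{2d+1}}\Big(\frac{\sigma^2r_2}{n}\Big)^{\frac{2d}{2d+1}}.$$

**Remark 1** The terms of (4) are the costs of estimating the loadings and the core, of smoothing the noise, and of finite resolution. The condition on $r_2$ in Theorem 2(i) is needed only for the first term. It says that the number of shared functions is at most the number of basis functions appropriate for one univariate regression.

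**Remark 2** For $q=1$, $r_1=r_2=r$, $\sigma=1$ and $d\ge1/2$, the rate is

$$\frac{sr}{n}+r\,n^{-\frac{2d}{2d+1}}.$$

Apart from the loadings, $s$ functions therefore cost only as much as $r$ univariate regressions. For a non-adaptive design, the second term is larger by a factor of at least $(s/r)^{1/(2d+1)}$.

## 3 Sequential design combined with sparse modelling

When $s$ is much smaller than $p$, we divide the predictors at random into $40s$ pools and give all predictors in a pool the same value. The result is again an additive model, whose components are sums of the original ones. Pooling does not increase any of the three ranks, so Theorem 1 applies. Logarithmically many independent poolings then suffice to recover the individual functions.

**Theorem 3** *Assume (A1)–(A3), and let $n\ge CL^Cr_1(s+r_2)$. The pooled procedure of Section 4 has all the properties stated in Theorem 1, with $\Psi_n$ evaluated at the sparsity $s$. Its output has at most $s$ nonzero rows.*

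**Remark 3** Under the conditions of Theorems 2(i) and 3, $\Psi_n$ is the sequential minimax rate up to logarithmic factors, with or without a restriction to polynomial time. As an example, take Lipschitz functions, bounded ranks, $\sigma=1$, $s\asymp q\asymp\sqrt n$, and $p$ polynomial in $n$. The expression (2) does not tend to zero. Every non-adaptive method has risk at least of order $n^{-1/3}$, while the sequential minimax risk is $n^{-1/2+o(1)}$.

## 4 Computation

The inputs are $d,\sigma,s$ and the rank bounds. Running time counts real arithmetic operations and matrix decompositions. We estimate $\mathbf X(x)=\mathbf F(x)-\mathbf F(0)$, which obeys the same rank bounds as $\mathbf F$. Set $N=\lfloor n/(CL^C)\rfloor$ with $C$ large. First suppose that $s=p$.

**Sketches.** Set the predictors in a subset $\mathcal J$ to $x$ and the others to zero, and subtract an observation taken at the origin. This measures $\mathbf 1_{\mathcal J}^{\mathrm T}\mathbf X(x)$. Combining such measurements according to the binary digits of a vector $\mathbf u$ measures $\mathbf u^{\mathrm T}\mathbf X(x)$.

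A *sketch* of $\mathbf U^{\mathrm T}\mathbf X(x)\mathbf W$ of size $k$ and effort $m$ is a measurement of $\mathbf S\mathbf U^{\mathrm T}\mathbf X(x)\mathbf W$. Here $\mathbf S$ is a fresh matrix with $k$ rows and independent $N(0,1/k)$ entries, and each subset measurement is repeated $\lceil Cm/k\rceil$ times. Lemma 1 gives the details.

**Screening.** Each of Steps 1–3 grows a subspace from $\{0\}$ over $\lceil CL\rceil$ rounds. In a round, $\mathbf R(x)$ is the residual from the current subspace, and a *probe* is a rough measurement of $\|\mathbf R(x)\|$.

Given a grid $\mathcal G$ and a rank bound $r$, put $J=\lceil CrL\rceil$. For each level $t=0,\dots,\lceil\log_2|\mathcal G|\rceil$, draw $2^tJ$ grid points uniformly with replacement. Probe each distinct point with effort $N/(2^tJ)$. Retain the $1500J$ draws with the largest probe values, or all draws if there are fewer. A draw $z_i$ at level $t$ has weight $\omega_i=1/(2^tJ)$. Each retained draw is then sketched with effort $N/J$ to update the subspace.

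**Step 1 (responses).** Use $\mathcal G_{K_0}$ with $K_0=\lfloor N/\rho\rfloor$, and $r=r_3$. Let $\mathbf W$ be an orthonormal basis of the current subspace of $\mathbb R^q$, and put $\mathbf R=\mathbf X(\mathbf I-\mathbf W\mathbf W^{\mathrm T})$. The probe is the norm of a sketch of $\mathbf R(x)$ of size $\lceil CL\rceil$. For each retained draw, add a sketch of $\mathbf X(z_i)$ of size one to the subspace.

**Step 2 (predictors).** Keep the final $\mathbf W$, and use the same grid with $r=\rho$. Let $\mathbf V$ be an orthonormal basis of the current subspace of $\mathbb R^p$, and put $\mathbf R=(\mathbf I-\mathbf V\mathbf V^{\mathrm T})\mathbf X\mathbf W$. Probe as in Step 1. For each retained draw, estimate $\mathbf X(z_i)\mathbf W$ by least squares from a sketch of size $\lceil CLp\rceil$. Multiply these estimates by $\sqrt{\omega_i}$ and place them side by side. Add the leading $r_1$ left singular vectors to the subspace.

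**Step 3 (core).** Keep the final $\mathbf V$, which has $r_1'$ columns, and let $\ell_j$ be the squared norm of its $j$th row. Let $\lambda$ range over the numbers $1,1/2,1/4,\dots$ that are at least $r_1/p$. Put $G_\lambda=\{j:\lambda/2<\ell_j\le\lambda\}$, omitting the lower restriction for the smallest $\lambda$. Obtain $\mathbf V_\lambda$ from $\mathbf V$ by setting the rows outside $G_\lambda$ to zero, and define

$$\boldsymbol\Theta_\lambda=\mathbf V_\lambda^{\mathrm T}\mathbf X\mathbf W,\qquad K_\lambda=\min\Big\{K_0,\ \Big\lceil\Big(\frac{Nr_1q}{\sigma^2\lambda^2r_2}\Big)^{\frac1{2d+1}}\Big\rceil\Big\}.$$

For each $\lambda$, grow a space of matrices $\mathcal M_\lambda$, using $\mathcal G_{K_\lambda}$ and $r=r_2$. The residual $\mathbf R(x)$ is the component of $\boldsymbol\Theta_\lambda(x)$ orthogonal to $\mathcal M_\lambda$. To probe, take a sketch $\mathbf Y$ of $\boldsymbol\Theta_\lambda(x)$ of size $\lceil CL\min(r_1',\dim\mathcal M_\lambda+1)\rceil$ and compute

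$$\min_{\mathbf M\in\mathcal M_\lambda}\|\mathbf Y-\mathbf S\mathbf M\|. \tag{5}$$

For each retained draw, add to $\mathcal M_\lambda$ the least squares estimate of $\boldsymbol\Theta_\lambda(z_i)$ from a sketch of size $\lceil CLr_1'\rceil$.

**Step 4 (functions).** At each $x\in\mathcal G_{K_\lambda}$, take a new sketch as in (5) with effort $N/K_\lambda$, and let $\widehat{\boldsymbol\Theta}_\lambda(x)$ be the minimizer. Set

$$\widehat{\mathbf X}=\mathbf V\Big(\sum_\lambda I_{K_\lambda}\widehat{\boldsymbol\Theta}_\lambda\Big)\mathbf W^{\mathrm T}.$$

The output $\widehat{\mathbf F}$ is the projection of $\widehat{\mathbf X}-\int_0^1\widehat{\mathbf X}$ onto the $L^2$ ball of radius $\sqrt{sq}$.

**Pooling.** For general $s$, draw $T\asymp L$ independent uniform maps $b_t:\{1,\dots,p\}\to\{1,\dots,40s\}$, with $T$ a multiple of ten. For each map, divide the responses by $CL$, run Steps 1–4 on the pooled model, and undo the scaling. This gives estimates $\widehat{\mathbf g}_{tb}$ of $\mathbf g_{tb}=\sum_{j:b_t(j)=b}\mathbf f_j$, where $\mathbf f_j$ is row $j$ of $\mathbf F$.

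For each $j$, consider the $T$ candidates $\widehat{\mathbf g}_{t,b_t(j)}$. Let $\widetilde{\mathbf f}_j$ be the candidate that is the center of the smallest ball containing more than half of them. Keep the $s$ rows $\widetilde{\mathbf f}_j$ of largest norm, set the others to zero, and project onto the ball of radius $\sqrt{sq}$.

## 5 Estimation of the shared functions

The space $\mathcal S=\operatorname{span}\{f_{jl}\}$ describes the shapes that the effects can take, and is often of interest in itself. To estimate it, each of its directions must be visible. Let $\mathcal F_{s,\kappa}$ consist of those $\mathbf F\in\mathcal F_s$ for which $\dim\mathcal S=r_2$ and

$$\sum_{j,l}\langle f_{jl},\phi\rangle^2\ge\kappa\,sq\,\|\phi\|^2\qquad\text{for all }\phi\in\mathcal S.$$

Let $P_{\mathcal S}$ be the orthogonal projection onto $\mathcal S$. We measure error in the Hilbert–Schmidt norm. In the next theorem and its proof, constants may also depend on the ranks and on $\kappa$.

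**Theorem 4** *Fix the ranks and a sufficiently small $\kappa>0$. Let the errors be independent $N(0,\sigma^2\mathbf I_q)$ vectors, and let $n\ge CL^Cs$. Then*

$$\inf_{\text{sequential}}\ \sup_{\mathbf F\in\mathcal F_{s,\kappa}}E\|\widehat P-P_{\mathcal S}\|^2\asymp\Big(\frac{\sigma^2}{ns^2q}\Big)^{\frac{2d}{2d+1}}+n^{-2d}.$$

*The upper bound is attained in polynomial time and holds under (A1). In contrast,*

$$\inf_{\text{non-adaptive}}\ \sup_{\mathbf F\in\mathcal F_{s,\kappa}}E\|\widehat P-P_{\mathcal S}\|^2\gtrsim\Big(\frac{\sigma^2}{nsq}\Big)^{\frac{2d}{2d+1}}.$$

**Remark 4** The cost of the loadings does not appear, because a rough estimate of them is enough to choose the design. For $d=q=\sigma=1$ and $s=n^{1-o(1)}$ within the range of the theorem, the sequential rate is $n^{-2+o(1)}$. This is nearly the rate of noiseless interpolation. No non-adaptive design does better than $n^{-4/3}$.

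## 6 Conclusion

The value of a low Tucker rank depends on how the data are collected. Under every non-adaptive design, the cost of smoothing the noise grows with the number of active predictors. For smoothness at least 1/2, a sequential design removes this dependence, and the optimal rate can be attained with matrix computations alone.

The upper bounds require control of the predictors and do not apply to observational data. We have not optimized the logarithmic factors in Theorems 1 and 3, and the procedure uses the smoothness, the noise level and bounds on the sparsity and ranks. Adaptation to these quantities, and the smallest sufficient number of batches, are left open.

## Appendix: Proofs

"With high probability" (w.h.p.) means with probability at least $1-(npq)^{-C_0}$, conditionally on the earlier steps, where $C_0=C_0(d)$ is large. We use $O(n)$ such events, so they all hold together with probability at least $1-(npq)^{-2d-1}$. In Theorems 1 and 3, the procedure is run with $\sigma$ replaced by $\max\{\sigma,(npq)^{-d-2}\}$. This preserves (A1) and changes $\Psi_n$ by at most a constant factor.

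A random vector or matrix $\mathbf E$ is $v$-sub-Gaussian if $E\exp\langle\boldsymbol\eta,\mathbf E\rangle\le\exp(v\|\boldsymbol\eta\|^2/2)$ for all $\boldsymbol\eta$. By the usual net arguments, its projection onto a fixed $k$-dimensional space has squared norm $\lessapprox kv$ w.h.p. If it is $a\times b$, then $\|\mathbf E\|_{op}^2\lessapprox(a+b)v$ w.h.p. Successive errors that are each $v$-sub-Gaussian given the earlier ones are jointly $v$-sub-Gaussian.

We also use the following consequence of Weyl's inequality. If $\mathbf Y$ has rank at most $r$, and $\mathbf Q$ projects onto the orthogonal complement of the leading $r$ left singular vectors of $\widehat{\mathbf Y}$, then

$$\|\mathbf Q\mathbf Y\|_{op}\le\|\mathbf Q\widehat{\mathbf Y}\|_{op}+\|\widehat{\mathbf Y}-\mathbf Y\|_{op}\le2\|\widehat{\mathbf Y}-\mathbf Y\|_{op}. \tag{6}$$

**Lemma 1** *Suppose that the rows of $\mathbf U$ have squared norm at most $\lambda$, that $\|\mathbf W\|_{op}\le1$, and that $k,m\le n$. A sketch of size $k$ and effort $m$ can be computed from $\lessapprox k+m$ observations and equals $\mathbf S\mathbf U^{\mathrm T}\mathbf X(x)\mathbf W+\mathbf E$. For $\mathbf S$ in an event of high probability, $\mathbf E$ is $v$-sub-Gaussian given $\mathbf S$, with $v\lessapprox\lambda\sigma^2/m$.*

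**Proof.** Let $\mathbf u^{\mathrm T}$ be a nonzero row of $\mathbf S\mathbf U^{\mathrm T}$. Gaussian tails give $\|\mathbf u\|_\infty^2\lessapprox\lambda/k$ for all rows w.h.p. Round each coordinate of $\mathbf u/\|\mathbf u\|_\infty$, randomly and without bias, to an adjacent multiple of $2^{-b}$, where $b=\lceil CL\rceil$. The rounded vector can be written as

$$\sum_{a=0}^b2^{-a}(\mathbf 1_{\mathcal J_a^+}-\mathbf 1_{\mathcal J_a^-}).$$

Measure each of these subsets $\lceil Cm/k\rceil$ times, with a fresh observation at the origin each time. Average the repetitions, combine them with the displayed coefficients, and multiply by $\|\mathbf u\|_\infty$.

Since $\sum_a4^{-a}$ is bounded, the observation noise is sub-Gaussian with parameter at most $\|\mathbf u\|_\infty^2\sigma^2k/m$. The rounding error has mean zero and norm at most $2^{1-b}p\sqrt q\,\|\mathbf u\|_\infty$. By Hoeffding's lemma and the lower bound on $\sigma$, it obeys the same sub-Gaussian bound. Stacking the rows and multiplying by $\mathbf W$ proves the claim. □

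**Lemma 2** *Let $\mathcal Y$ be a linear space of matrices with $a$ rows. If $k\ge CL\min(a,\dim\mathcal Y)$, then w.h.p. $\|\mathbf Y\|/2\le\|\mathbf S\mathbf Y\|\le2\|\mathbf Y\|$ for all $\mathbf Y\in\mathcal Y$.*

**Proof.** For a fixed $\mathbf Y$ of norm one, $\|\mathbf S\mathbf Y\|^2$ is a convex combination of independent $\chi^2_k/k$ variables. It differs from one by more than $1/4$ with probability at most $2e^{-ck}$. A $1/4$-net of the unit sphere has at most $9^{\dim\mathcal Y}$ points, which proves the claim when $k\ge CL\dim\mathcal Y$. If $k\ge CLa$, apply this result to $\mathbb R^a$ and sum over columns. □

**Lemma 3** *Consider one screening round with rank bound $r$, and let $\mathcal E=\operatorname{ave}\|\mathbf R(x)\|^2$. Suppose that:*

*(a) a probe of effort $m$ lies w.h.p. between $\|\mathbf R(x)\|/2-\sqrt{\tau/m}$ and $2\|\mathbf R(x)\|+\sqrt{\tau/m}$;*

*(b) $\boldsymbol\Gamma(x)$ are positive semidefinite matrices with trace $\|\mathbf R(x)\|^2$, whose ranges lie in one space of dimension at most $r$;*

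*(c) each draw $z_i$ carries a positive semidefinite matrix $\mathbf H_i$ with range in that space, the pairs $(z_i,\mathbf H_i)$ are independent, $\operatorname{tr}\mathbf H_i\le12\|\mathbf R(z_i)\|^2$, and $E(\mathbf H_i\mid z_i)\succeq\boldsymbol\Gamma(z_i)/2$.*

*If $\mathcal E\ge64\tau J/N$, then w.h.p., simultaneously for all orthogonal projections $\mathbf Q$,*

$$\operatorname{ave}\operatorname{tr}\{\mathbf Q\boldsymbol\Gamma(x)\}\le4\sum_{i\text{ retained}}\omega_i\operatorname{tr}(\mathbf Q\mathbf H_i)+\mathcal E/4. \tag{7}$$

**Proof.** Partition the grid into the layers

$$\mathcal L_0=\{x:\|\mathbf R(x)\|^2\le\mathcal E\},\qquad\mathcal L_t=\{x:2^{t-1}\mathcal E<\|\mathbf R(x)\|^2\le2^t\mathcal E\}.$$

The levels used in screening cover the grid, since $\|\mathbf R(x)\|^2\le|\mathcal G|\mathcal E$.

We first show that every level-$t$ draw belonging to $\mathcal L_t$ is retained. At level zero all draws are retained. For $t\ge1$, put $a=(2^t\mathcal E)^{1/2}$. The additive probe error is at most $a/8$, so each point of $\mathcal L_t$ has a probe value above $a/5$. Conversely, a probe value above $a/5$ implies $\|\mathbf R(x)\|>a/27$. By Markov's inequality, such points form at most a fraction $729\cdot2^{-t}$ of the grid. The binomial Chernoff bound shows that w.h.p. at most $1500J$ draws are of this kind. Hence all draws with a probe value above $a/5$ are retained.

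Now work in the common range space. For a draw at level $t$, let $\mathbf Z_i=\omega_i\mathbf H_i1\{z_i\in\mathcal L_t\}$. These matrices are independent and satisfy

$$\|\mathbf Z_i\|_{op}\le12\mathcal E/J,\qquad\boldsymbol\Sigma:=\sum_iE\mathbf Z_i\succeq\tfrac12\operatorname{ave}\boldsymbol\Gamma(x).$$

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1): if independent positive semidefinite matrices of dimension at most $r$ have norms at most $b$ and expectations summing to $\mathbf I$, then their sum dominates $\mathbf I/2$ except with probability $re^{-1/(8b)}$.

Put $\beta=\mathcal E/(8r)$. Apply the inequality to the $\mathbf Z_i$ together with $J$ deterministic copies of $\beta\mathbf I/J$, all multiplied on both sides by $(\boldsymbol\Sigma+\beta\mathbf I)^{-1/2}$. We may take $b=96r/J$, so w.h.p.

$$\sum_i\mathbf Z_i+\beta\mathbf I\succeq\tfrac12(\boldsymbol\Sigma+\beta\mathbf I).$$

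It follows that $\operatorname{ave}\boldsymbol\Gamma(x)\preceq4\sum_i\mathbf Z_i+2\beta\mathbf I$. The last term has trace at most $\mathcal E/4$, and every draw with $\mathbf Z_i\ne0$ is retained. This gives (7). □

**Proof of Theorem 1.** By the assumption on $n$, we may take $N\ge r_1(p+r_2)$.

*Number of observations.* Each round retains $\lessapprox r$ draws, whose weights are at most $1/J$ and sum to at most $3000$. Consequently, throughout the procedure,

$$\operatorname{rank}\mathbf W\lessapprox r_3,\qquad r_1'\lessapprox r_1,\qquad\dim\mathcal M_\lambda\lessapprox r_2.$$

Every probe has size $\lessapprox\rho$, and every grid has $\lesssim N/\rho$ points. By Lemma 1, the probes of one round therefore use $\lessapprox N$ observations. The updates in Steps 1, 2 and 3 use $\lessapprox r_3+N$, $\lessapprox\rho p+N$ and $\lessapprox r_1r_2+N$ observations, respectively. Each of these is $\lessapprox N$, since $r_3\le r_1r_2$. Step 4 also uses $\lessapprox N$ observations.

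There are $O(L)$ rounds and $O(L)$ values of $\lambda$, so the total is at most $n$ by the choice of $N$. A round needs two batches, and different values of $\lambda$ can be handled in parallel. All computations are on matrices of polynomial size.

*Accuracy of the subspaces.* We claim that each of Steps 1–3 ends with

$$\operatorname{ave}\|\mathbf R(x)\|^2\lessapprox\sigma^2df/N. \tag{8}$$

Lemmas 1 and 2 verify condition (a) of Lemma 3, with $\tau\lessapprox\sigma^2q$, $\tau\lessapprox\sigma^2r_3$ and $\tau\lessapprox\sigma^2\rho r_3$ in the three steps. For Step 3, Lemma 2 is applied to the span of $\mathcal M_\lambda$ and $\boldsymbol\Theta_\lambda(x)$. In each case $\tau J/N\lessapprox\sigma^2df/N$.

Let $\mathbf Q$ project onto the orthogonal complement of the updated subspace. With the choices of $\boldsymbol\Gamma$ below, the left side of (7) is the new average squared residual. We bound the sum on its right side in each step.

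In Step 1, take $\boldsymbol\Gamma=\mathbf R^{\mathrm T}\mathbf R$. Attach to every draw the standard Gaussian vector $\boldsymbol\xi_i$ that will be used for its sketch if it is retained. Writing $\mathbf R_i=\mathbf R(z_i)$, let

$$\mathbf H_i=\mathbf R_i^{\mathrm T}\boldsymbol\xi_i\boldsymbol\xi_i^{\mathrm T}\mathbf R_i\,1\{\|\boldsymbol\xi_i^{\mathrm T}\mathbf R_i\|^2\le12\|\mathbf R_i\|^2\}.$$

The indicator vanishes with probability at most $1/12$. By the Cauchy–Schwarz inequality and the Gaussian fourth moment, truncation removes at most a fraction $\sqrt{3/12}=1/2$ of the expectation of any quadratic form. Thus (c) holds.

The updated subspace contains $\boldsymbol\xi_i^{\mathrm T}\mathbf X(z_i)+\mathbf E_i$. Hence $\operatorname{tr}(\mathbf Q\mathbf H_i)\le\|\mathbf E_i\|^2\lessapprox\sigma^2qJ/N$, and the sum in (7) is $\lessapprox\sigma^2qr_3/N$.

In Step 2, take $\boldsymbol\Gamma=\mathbf R\mathbf R^{\mathrm T}$ if $r_1\le r_2$. Otherwise take $\boldsymbol\Gamma=\operatorname{vec}(\mathbf R)\operatorname{vec}(\mathbf R)^{\mathrm T}$, and let $\mathbf Q$ act on each column of $\mathbf R$. In both cases the common range has dimension at most $\rho$, and we put $\mathbf H_i=\boldsymbol\Gamma(z_i)$.

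The sum in (7) is then $\|\mathbf Q\mathbf Y\|^2$, where $\mathbf Y$ consists of the blocks $\sqrt{\omega_i}\mathbf X(z_i)\mathbf W$. This matrix has rank at most $r_1$ and $\lessapprox\rho r_3$ columns. By Lemma 2, least squares multiplies the sketch errors by matrices of operator norm at most two. Since $\omega_i\le1/J$, the error in the estimate of $\mathbf Y$ is $v$-sub-Gaussian with $v\lessapprox\sigma^2/N$. Therefore (6) gives

$$\|\mathbf Q\mathbf Y\|^2\lessapprox\sigma^2r_1(p+\rho r_3)/N.$$

In Step 3, take $\boldsymbol\Gamma=\operatorname{vec}(\mathbf R)\operatorname{vec}(\mathbf R)^{\mathrm T}$ and $\mathbf H_i=\boldsymbol\Gamma(z_i)$. The common range has dimension at most $r_2$. Each matrix added to $\mathcal M_\lambda$ is within squared distance $\lessapprox\sigma^2r_1r_3J/N$ of $\boldsymbol\Theta_\lambda(z_i)$. The sum in (7) is thus $\lessapprox\sigma^2r_1r_2r_3/N$.

In all three steps there is consequently a $\delta$ with $\sigma^2/N\le\delta\lessapprox\sigma^2df/N$ such that each round replaces $\mathcal E$ by at most $\mathcal E/4+\delta$. This also holds when $\mathcal E$ is below the threshold of Lemma 3, because enlarging a subspace cannot increase the residual. Initially $\mathcal E\le4pq$, so $\lceil CL\rceil$ rounds give (8).

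*Accuracy of the functions.* Fix $\lambda$ and a grid point $x$ in Step 4. Let $\mathbf M$ be the projection of $\boldsymbol\Theta_\lambda(x)$ onto $\mathcal M_\lambda$, and let $\Pi$ project onto $\mathbf S\mathcal M_\lambda$. The least squares equations give

$$\mathbf S\{\widehat{\boldsymbol\Theta}_\lambda(x)-\mathbf M\}=\Pi\{\mathbf S\mathbf R(x)+\mathbf E\}.$$

By Lemma 2, $\|\widehat{\boldsymbol\Theta}_\lambda(x)-\boldsymbol\Theta_\lambda(x)\|\le5\|\mathbf R(x)\|+2\|\Pi\mathbf E\|$. The rows of $\mathbf V_\lambda$ have squared norm at most $\lambda$, so Lemma 1 gives

$$\|\Pi\mathbf E\|^2\lessapprox\lambda\sigma^2r_2K_\lambda/N.$$

Moreover, $\boldsymbol\Theta_\lambda$ is obtained by applying a linear contraction to $|G_\lambda|q$ entries of $\mathbf X$. It follows from (3) and (8) that

$$\|I_{K_\lambda}\widehat{\boldsymbol\Theta}_\lambda-\boldsymbol\Theta_\lambda\|^2\lessapprox\frac{\sigma^2df}{N}+\frac{\lambda\sigma^2r_2K_\lambda}{N}+|G_\lambda|qK_\lambda^{-2d}.$$

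Since $\sum_j\ell_j=r_1'$ and the smallest $\lambda$ is at most $2r_1/p$, we have $|G_\lambda|\lessapprox r_1/\lambda$. Also $|G_\lambda|\le p$. The quantity inside the ceiling defining $K_\lambda$ is at least one, because $r_2\le r_1q$. Substituting $K_\lambda$ bounds the last two terms, up to logarithmic factors, by

$$(r_1\lambda^{2d-1}q)^{\frac1{2d+1}}\Big(\frac{\sigma^2r_2}{N}\Big)^{\frac{2d}{2d+1}}+pq\Big(\frac\rho N\Big)^{2d}.$$

For $r_1/p\le\lambda\le1$ we have $r_1\lambda^{2d-1}\le s_*$. Each group therefore contributes a squared error $\lessapprox\Psi_N$.

Finally, $\sum_\lambda\boldsymbol\Theta_\lambda=\mathbf V^{\mathrm T}\mathbf X\mathbf W$. Applying (3) and (8) to Steps 1 and 2 gives

$$\|\mathbf X-\mathbf V\mathbf V^{\mathrm T}\mathbf X\mathbf W\mathbf W^{\mathrm T}\|^2\lessapprox\sigma^2df/N+pqK_0^{-2d}.$$

The triangle inequality over the $O(L)$ groups yields $\|\widehat{\mathbf X}-\mathbf X\|^2\lessapprox\Psi_N\lessapprox\Psi_n$. Centering and the final projection do not increase the error. On the exceptional event the loss is at most $4sq$, which also proves the bound in expectation. □

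For the lower bounds, fix a nonzero smooth function $\psi$ supported in $(0,1)$, with integral zero and with derivatives of orders $0,\dots,\lfloor d\rfloor+1$ bounded by $1/2$. Put $\psi_k(x)=\psi(Kx-k+1)$. Then $\sum_{k\le K}\theta_k\psi_k\in\mathcal H^d$ whenever all $|\theta_k|\le K^{-d}$.

**Lemma 4** *Let $\mathbf M_1,\dots,\mathbf M_v\in\{0,\pm1\}^{p\times q}$ have disjoint supports of equal size, with $A$ nonzero entries in total. Consider Gaussian errors and the family*

$$\mathbf F_\theta(x)=\sum_{u\le v}\sum_{k\le K}\theta_{uk}\psi_k(x)\mathbf M_u,\qquad|\theta_{uk}|\le K^{-d}.$$

*Write $\boldsymbol\varphi_{uk}(\mathbf x)=\sum_j\psi_k(x_j)(\mathbf M_u)_{j\cdot}$.*

*(i) If $\sum_{u,k}\|\boldsymbol\varphi_{uk}(\mathbf x)\|^2\le aA$ for all $\mathbf x$, every sequential method has maximal risk*

$$\gtrsim\min\{AK^{-2d},\ \sigma^2vK/(an)\}. \tag{9}$$

*(ii) If each predictor's row may also be multiplied by an arbitrary sign, (9) holds with $a=1$ for non-adaptive designs. This remains true if the signs are revealed after sampling.*

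*(iii) If all rows of all $\mathbf M_u$ are multiples of one vector and $vK\ge2n$, every sequential method has maximal risk $\gtrsim AK^{-2d}$.*

**Proof.** Put $D=vK$. The functions $\psi_k\mathbf M_u$ are orthogonal, with squared norm $\|\psi\|^2A/D$. Projecting an estimator onto their span gives coefficients $\widehat\theta$ with

$$\|\widehat{\mathbf F}-\mathbf F_\theta\|^2\gtrsim(A/D)\|\widehat\theta-\theta\|^2.$$

For (i), let $\theta$ be uniform on $\{-h,h\}^D$, where $h^2=\min\{K^{-2d},\sigma^2D/(4naA)\}$. By the chain rule, the Kullback–Leibler divergence caused by flipping coordinate $(u,k)$ is

$$2h^2\sigma^{-2}E_\theta\sum_{i\le n}\|\boldsymbol\varphi_{uk}(\mathbf x_i)\|^2.$$

Its average over $\theta,u,k$ is at most $1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. Any estimator therefore misclassifies at least $D/4$ signs on average, and $E\|\widehat\theta-\theta\|^2\ge Dh^2/4$. This proves (9).

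For (ii), choose the row signs independently and uniformly. They are independent of the design, so the cross terms vanish and $E\sum_{u,k}\|\boldsymbol\varphi_{uk}(\mathbf x_i)\|^2\le A$. Repeat the preceding argument conditionally on the signs, and average over them as well.

For (iii), write $\theta=K^{-d}\zeta$ and give $\zeta\in[-1,1]^D$ the density $w(\zeta)=\prod_i\cos^2(\pi\zeta_i/2)$. Then $E\|\nabla\log w\|^2=\pi^2D$. Given the data and the external randomization, the likelihood depends on $\zeta$ through at most $n$ linear functionals. Let $\mathbf P$ project onto their common kernel, so that $\operatorname{tr}\mathbf P\ge D/2$.

The likelihood is constant in these directions, and $w$ vanishes on the boundary of the cube. Integration by parts in the posterior gives

$$E\{\langle\widehat\zeta-\zeta,\mathbf P\nabla\log w(\zeta)\rangle\mid\text{data}\}=\operatorname{tr}\mathbf P.$$

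Taking expectations and applying the Cauchy–Schwarz inequality yields $E\|\widehat\zeta-\zeta\|^2\ge D/(4\pi^2)$, which proves (iii). □

**Proof of Theorem 2.** Take $\boldsymbol\mu=\mathbf 0$. We repeatedly use a rounding fact: if positive integers satisfy $c\le ab$, there are integers $a'\le a$ and $b'\le b$ with $c/2\le a'b'\le c$. One can take $a'=\min(a,c)$ and $b'=\lfloor c/a'\rfloor$.

*The first term of (4).* Let the $\mathbf M_u$ be the indicators of the individual entries of an $m\times h$ rectangle. Then $v=A=mh$ and $a=1$. The three ranks are at most $\min(m,Kh)$, $K$ and $\min(h,mK)$. If $K\le r_2$, then $K^{2d+1}\le n/\sigma^2$, and (9) is of order $\sigma^2mKh/n$. Each of the following choices gives a family in $\mathcal F_s$:

- $(m,K,h)=(r_1,r_2,r_3)$;
- $m=s$, $K\le r_2$, $h\le r_3$ and $r_1/2\le Kh\le r_1$;
- $h=q$, $m\le r_1$, $K\le r_2$ and $r_3/2\le mK\le r_3$.

Together they give the lower bound $c\sigma^2df/n$.

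*The second term.* Let $a=1$ if $d\ge1/2$, and $a=\lfloor s/r_1\rfloor$ otherwise. Form $r_1$ disjoint blocks of $a$ predictors.

If $r_1\le r_2$, put $h=\lfloor r_2/r_1\rfloor\le r_3$ and form $h$ blocks of $\lfloor q/h\rfloor$ responses. Let the $\mathbf M_u$ be the indicators of the $r_1h$ products of blocks.

If $r_1>r_2$, let $h$ be the largest power of two not exceeding $r_1/r_2$, so that $h\le r_3$. Repeating each column of a Hadamard matrix $\lfloor q/h\rfloor$ times gives $h$ orthogonal vectors in $\{0,\pm1\}^q$, each with at least $q/2$ nonzero entries. For each $u\le r_2$, assign $h$ predictor blocks of its own to $\mathbf M_u$. Fill the rows in its $t$th block with the $t$th of these vectors.

In both cases the family lies in $\mathcal F_s$, with $v\asymp r_2$ and $A\asymp ar_1q$. Within each predictor block,

$$\sum_k\Big\{\sum_j\psi_k(x_j)\Big\}^2\le a^2.$$

Distinct blocks in the same $\mathbf M_u$ have orthogonal rows, so the condition of Lemma 4(i) holds. Take $K=\lceil\{naA/(\sigma^2r_2)\}^{1/(2d+1)}\rceil$, noting that the quantity in braces is bounded below by a constant. Then (9) is of order

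$$(r_1a^{1-2d}q)^{\frac1{2d+1}}(\sigma^2r_2/n)^{\frac{2d}{2d+1}},$$

and $r_1a^{1-2d}\asymp s_*$.

*The third term.* Form $\rho$ blocks of $\lfloor s/\rho\rfloor$ predictors, and let $\mathbf M_u$ equal one throughout the rows of block $u$. The ranks are at most $(\rho,\rho,1)$, and $A\asymp sq$. Lemma 4(iii) with $K=\lceil2n/\rho\rceil$ gives the bound $c\,sq(\rho/n)^{2d}$. This completes part (i).

*Non-adaptive designs.* Choose $m\le r_1$ and $h\le r_3$ with $r_2/2\le mh\le r_2$. Use the products of $m$ predictor blocks of size $\lfloor s/m\rfloor$ with $h$ response blocks of size $\lfloor q/h\rfloor$. Changing row signs preserves membership in $\mathcal F_s$. Here $v\asymp r_2$ and $A\asymp sq$, so Lemma 4(ii) with $K=\lceil\{nsq/(\sigma^2r_2)\}^{1/(2d+1)}\rceil$ proves part (ii). □

**Proof of Theorem 3.** Call a pair $(t,b)$ a pool. If $T\ge CL$, the following hold together w.h.p.

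1. Each pool contains at most $CL$ active predictors.
2. For each $j$, at least $0.9T$ of its pools contain no active predictor other than possibly $j$.
3. Every set $U$ of at most $2s$ predictors meets at least $0.9T|U|$ pools.

The first two statements follow from binomial tail bounds and a union bound. For the third, expose the $T|U|$ assignments successively. Each meets a previously used pool with conditional probability at most $1/20$. More than $0.1T|U|$ such collisions occur with probability at most $\exp(-T|U|/200)$. A union bound over the at most $p^{|U|}$ sets of each size proves the statement.

By the first property, each rescaled pooled model satisfies (A1)–(A3) with $40s$ predictors. Apply the proof of Theorem 1 to each model with $n/T$ observations, keeping $L$ and the failure probabilities defined by the original $(n,p,q)$. The $T$ runs can proceed in parallel. We obtain

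$$\frac1T\sum_{t,b}\|\widehat{\mathbf g}_{tb}-\mathbf g_{tb}\|^2\lessapprox\Psi_n. \tag{10}$$

Let $U$ be the union of the true and selected supports. Apply Hall's marriage theorem to $0.9T$ copies of each $j\in U$. By the third property, we can assign to each $j$ a collection of $0.9T$ of its pools, with these collections disjoint. Let $e_j$ be the sum of $\|\widehat{\mathbf g}_{tb}-\mathbf g_{tb}\|^2$ over the collection of $j$.

At least $0.8T$ of these pools satisfy $\mathbf g_{tb}=\mathbf f_j$, and at most $0.2T$ have squared error above $5e_j/T$. Thus a strict majority of the candidates lie within $\delta_j=(5e_j/T)^{1/2}$ of $\mathbf f_j$. The ball defining $\widetilde{\mathbf f}_j$ has radius at most $2\delta_j$ and contains one of these candidates. Hence $\|\widetilde{\mathbf f}_j-\mathbf f_j\|\le3\delta_j$.

Keeping the $s$ largest rows gives a best $s$-row approximation to $(\widetilde{\mathbf f}_j)_{j\in U}$. Consequently,

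$$\|\widehat{\mathbf F}-\mathbf F\|^2\le4\sum_{j\in U}\|\widetilde{\mathbf f}_j-\mathbf f_j\|^2\le\frac{180}{T}\sum_{j\in U}e_j\lessapprox\Psi_n,$$

by disjointness and (10). The bound in expectation follows as before. □

**Proof of Theorem 4.** *Upper bound.* Let $\eta>0$ be a small constant. Apply Theorem 3 with half of the observations. For fixed ranks, $\Psi_n/(sq)\lesssim n^{-2d/(2d+1)}$. Hence, except with probability $O(n^{-2d})$, the pilot estimate satisfies $\|\widehat{\mathbf F}-\mathbf F\|\le\eta\sqrt{sq}$. We condition on this event. The constants in the next three paragraphs do not depend on $\eta$.

Regard $\mathbf F$ as an operator from $\mathbb R^{pq}$ to $L^2[0,1]$. Its $r_2$th singular value is at least $\sqrt{\kappa sq}$. By (6), every unit vector of $\mathcal S$ is within $2\eta/\sqrt\kappa$ of the leading $r_2$-dimensional left singular space of $\widehat{\mathbf F}$. Choose an $\eta$-net of the unit ball of that space.

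Write $\mathbf F[\phi]=\int\mathbf F\phi$. For each net point $\phi'$, let $\mathbf v$ be a leading unit right singular vector of $\widehat{\mathbf F}[\phi']$. Set

$$\mathbf u=\operatorname{sign}(\widehat{\mathbf F}[\phi']\mathbf v),\qquad G_{\phi'}=\frac{\mathbf u^{\mathrm T}\mathbf F\mathbf v}{s\sqrt q}\in\mathcal S\cap\mathcal H^d.$$

Fix a unit $\phi\in\mathcal S$, and choose $\phi'$ within $C\eta$ of it. The matrices $\mathbf Y=\mathbf F[\phi]$ and $\mathbf Y'=\widehat{\mathbf F}[\phi']$ differ in at most $2s$ rows, and $\|\mathbf Y-\mathbf Y'\|\le C\eta\sqrt{sq}$. Since $\|\mathbf Y\|_{op}^2\ge\kappa sq/r_1$, we have $\|\mathbf Y\mathbf v\|^2\ge\kappa sq/(4r_1)$ for small $\eta$.

The entries of $\mathbf Y$ are bounded by one, so $\|\mathbf Y\mathbf v\|_\infty\le\sqrt q$ and $\|\mathbf Y\mathbf v\|_1\ge\kappa s\sqrt q/(4r_1)$. For small $\eta$ it follows that

$$\mathbf u^{\mathrm T}\mathbf Y\mathbf v\ge\|\mathbf Y\mathbf v\|_1-2\|(\mathbf Y-\mathbf Y')\mathbf v\|_1\ge\frac{\kappa s\sqrt q}{8r_1}.$$

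Thus $\sum_{\phi'}\langle G_{\phi'},\phi\rangle^2\gtrsim1$ for every unit $\phi\in\mathcal S$.

Now fix $\eta$, so that the net has bounded size. Take two observations, setting first the predictors with $u_j=1$ and then those with $u_j=-1$ to $x$, with all others at zero. Their difference, multiplied by $\mathbf v/(s\sqrt q)$, measures $G_{\phi'}(x)-G_{\phi'}(0)$ with variance at most $2\sigma^2/(s^2q)$.

Spread the remaining observations evenly over the net and the grid $\mathcal G_K$, with $K\le cn$. Averaging, interpolating and centering give

$$E\|\widehat G_{\phi'}-G_{\phi'}\|^2\lesssim\frac{\sigma^2K}{ns^2q}+K^{-2d}.$$

Take $K\asymp\min\{n,(ns^2q/\sigma^2)^{1/(2d+1)}\}$, and let $\widehat P$ project onto the leading $r_2$-dimensional singular space of the functions $\widehat G_{\phi'}$. The two projections have equal rank, so (6) gives

$$\|\widehat P-P_{\mathcal S}\|^2=2\|(I-\widehat P)P_{\mathcal S}\|^2\lesssim\sum_{\phi'}\|\widehat G_{\phi'}-G_{\phi'}\|^2.$$

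The loss is at most $2r_2$ on the exceptional event, and the upper bound follows.

*Lower bounds.* Form $r_1$ predictor blocks of size $\lfloor s/r_1\rfloor$ and $r_3$ response blocks of size $\lfloor q/r_3\rfloor$. Let $\mathbf M_1,\dots,\mathbf M_{r_2}$ be the indicators of distinct products of blocks. Each has $A\asymp sq$ nonzero entries. Choose fixed nonzero centered functions $b_1,\dots,b_{r_2}\in\frac12\mathcal H^d$ with disjoint supports in $[1/2,1]$. For even $K$, consider

$$\mathbf F=\sum_{u\le r_2}b_u\mathbf M_u+g_\theta\mathbf M_1,\qquad g_\theta=\sum_{k\le K/2}\theta_k\psi_k,\qquad|\theta_k|\le K^{-d}/2.$$

For small $\kappa$, this family lies in $\mathcal F_{s,\kappa}$, and it remains there after any change of row signs.

The squared distance from $b_1+g_\theta$ to the function space associated with $\theta'$ is

$$\min_t\big\{(1-t)^2\|b_1\|^2+\|g_\theta-tg_{\theta'}\|^2\big\}\gtrsim\|g_\theta-g_{\theta'}\|^2.$$

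The corresponding projections are therefore at least $c\|g_\theta-g_{\theta'}\|$ apart. By choosing the nearest projection in the family, any estimator of $P_{\mathcal S}$ yields an estimator of $g_\theta$ with at most a constant multiple of its loss.

Adding a known function, halving the range of $\theta$ and using half of the intervals change only the constants in Lemma 4. Apply it with $v=1$ and divide by $A$. Parts (i) and (ii) give the lower bound

$$c\min\{K^{-2d},\ \sigma^2K/(nasq)\},$$

with $a=s$ for sequential designs and $a=1$ for non-adaptive designs. Optimizing over $K$ gives the two terms involving $\sigma$. Part (iii) with $K=4n$ gives $cn^{-2d}$. □

## Appendix: Table of notations

| Symbol | Meaning |
|---|---|
| $n,p,q,s$ | numbers of observations, predictors, responses and active predictors |
| $d,\sigma$ | smoothness and noise level |
| $(r_1,r_2,r_3)$, $\rho$ | Tucker rank bounds, and $\min(r_1,r_2)$ |
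| $\mathbf F(x)$, $\mathbf X(x)$ | matrix of component functions, and $\mathbf F(x)-\mathbf F(0)$ |
| $df$, $s_*$, $\Psi_n$ | parameter count, effective number of predictors, and the rate (4) |
| $L$, $N$ | $\log(enpq)$, and the effort available in one round |
| $\mathcal G_K$, $I_K$ | grid and interpolation operator |
| $\mathbf V,\mathbf W,\mathcal M_\lambda$ | estimated predictor basis, response basis and core spaces |
| $\mathcal S$ | span of the component functions |
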